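\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}

\title{On the Stability of the Limit of the Newton-type Proximal Gradient Method for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang, Tang and Yang (arXiv:2308.10140) proved that, under strong convexity, the Newton-type proximal gradient method for multiobjective optimization (NPGMO) converges quadratically to some Pareto solution. Which solution is reached depends on the starting point, and we determine how regular this dependence is. If two starting points lie within distance $r$ of the Pareto set and within distance $\delta\le r$ of each other, then the worst-case distance between their limits is $\exp\bigl(-\Theta(\sqrt{\log(1/r)\log(1/\delta)})\bigr)$. This order is attained by three $C^\infty$ objectives, and by two $C^\infty$ objectives with a common convex regularizer. Thus the limit is a continuous function of the starting point, but need not be H\"older continuous with any exponent. H\"older continuity fails even for three explicit quartic polynomials. In contrast, the dependence is Lipschitz for two smooth objectives, and for any number of smooth objectives whose gradients are affinely independent on the Pareto set.
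\end{abstract}

\section{Introduction}
We consider the multiobjective composite optimization problem
\begin{equation}\label{MCOP}
\min_{x\in\R^n}F(x),\tag{MCOP}
\end{equation}
where $F=(F_1,\dots,F_m)$ and $F_i=f_i+g_i$, with $f_i$ smooth and strongly convex, and $g_i$ convex and possibly nonsmooth.

Descent methods for \eqref{MCOP} obtain their directions from min--max subproblems and need no prescribed weights \cite{FS,TFY}. The Newton method of this kind is due to Fliege, Gra\~na Drummond and Svaiter \cite{FGS}, and its convergence criteria were sharpened by Wang et al.\ \cite{WHYLY}. Ansary \cite{A} extended it to composite objectives, obtaining the Newton-type proximal gradient method (NPGMO). Chen et al.\ \cite{CJTY} then proved that the whole sequence generated by NPGMO converges to a Pareto solution. They also showed that one step suffices for quadratic $f_i$, and that the rate is quadratic for Lipschitz Hessians. Later work treats global complexity \cite{WWH} and preconditioned and inexact variants \cite{CY}.

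Since no weights are given, the starting point decides which trade-off the method returns. The convergence theorem of \cite{CJTY} therefore defines a map $\Pi$ from starting points to Pareto solutions, which has no nontrivial analogue for a single strongly convex objective. The closest stability results that we know concern one step of a first-order method. Svaiter \cite{S} proved that the multiobjective steepest descent direction is H\"older continuous with optimal exponent $1/2$, and Huang and Chen \cite{HC} showed that it is Lipschitz under a nondegeneracy condition. Limit maps of smooth iterations, including some of Newton type, are known to be smooth when the fixed points form an attracting manifold \cite{Fa,CHH}. That theory does not apply here, because NPGMO is not a smooth iteration and the Pareto set need not be a manifold. This leads to the following question: does quadratic convergence make the limit of NPGMO a stable function of the starting point?

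Let $\omega(r,\delta)$ be the largest distance between the limits of two starting points that lie within $r$ of the Pareto set and within $\delta$ of each other. Our contributions are as follows.

(i) Under the assumptions that give quadratic convergence, we prove
\[
\omega(r,\delta)\le\exp\Bigl(-\tfrac14\sqrt{\log(1/r)\log(1/\delta)}\Bigr)
\]
for all small $r$ and all $\delta\le r$. We construct fixed problems for which the reverse inequality holds over the same range, with $52$ in place of $1/4$. One has three $C^\infty$ objectives, and another has two $C^\infty$ objectives and a common convex regularizer. In the worst case, then, determining $b$ digits of the limit requires on the order of $b^2$ digits of the starting point.

(ii) We give three strongly convex quartic polynomials on $\R^3$ for which $\Pi$ is not H\"older continuous, with any exponent, in any neighborhood of a certain Pareto solution.

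(iii) For $g_i=0$, we prove that $\Pi$ is Lipschitz near the Pareto set if $m=2$, or if the gradients are affinely independent on that set. Both the number of objectives and the degree in (ii) are the smallest possible.

The results in (i) and (ii), and those for $g_i=0$ in (iii), apply also to the Newton method of \cite{FGS}, which is the smooth case of NPGMO.

Section~\ref{sec2} fixes the notation and assumptions. Section~\ref{sec3} recalls NPGMO and defines its limit map. Section~\ref{sec4} contains the stability analysis, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We write $\dual{\cdot,\cdot}$ and $\nm{\cdot}$ for the Euclidean inner product and norm, and $\nm{x}_H^2=\dual{x,Hx}$ for positive definite $H$. Logarithms are natural. Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the unit simplex of $\R^m$. For functions $h_1,\dots,h_m$ and $\lambda\in\Delta_m$, put $h_\lambda=\sum_i\lambda_ih_i$. The following assumption is in force throughout.

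\begin{assumption}\label{ass}
Each $f_i$ is twice continuously differentiable, $\nabla^2f_i\succeq\mu I$ for some $\mu>0$, and $\nabla^2f_i$ is locally Lipschitz. Each $g_i:\R^n\to\R$ is convex.
\end{assumption}

\begin{definition}
A point $x$ is a \emph{Pareto solution} if there is no $y$ with $F(y)\ne F(x)$ and $F_i(y)\le F_i(x)$ for all $i\in[m]$. The set of Pareto solutions is $\cP$, and $\cP_r=\{x:\operatorname{dist}(x,\cP)\le r\}$.
\end{definition}

\begin{lemma}\label{lem:pareto}
We have $x\in\cP$ if and only if $0\in\partial F_\lambda(x)$ for some $\lambda\in\Delta_m$. The set $\cP$ is bounded.
\end{lemma}
\begin{proof}
A Pareto solution $x$ minimizes $\max_i(F_i(\cdot)-F_i(x))$, which gives $\lambda$. Conversely, the unique minimizer of $F_\lambda$ is a Pareto solution. If $v_i\in\partial F_i(0)$, strong convexity gives $\mu\nm{x}\le\max_i\nm{v_i}$ for this minimizer.
\end{proof}

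\section{The Newton-type proximal gradient method and its limit map}\label{sec3}
\subsection{The method}
The model of the $i$th objective at $x$ is
\[
q_i(x,d)=\dual{\nabla f_i(x),d}+\tfrac12\dual{d,\nabla^2f_i(x)d}+g_i(x+d)-g_i(x).
\]
Let $d(x)$ be the minimizer and $\theta(x)$ the minimum value of the $\mu$-strongly convex function $Q(x,\cdot)=\max_iq_i(x,\cdot)$. Put $N(x)=x+d(x)$. By the subdifferential formula for a maximum, $d=d(x)$ if and only if some $\lambda\in\Delta_m$, called a \emph{multiplier}, satisfies
\begin{equation}\label{kkt}
-\nabla f_\lambda(x)-\nabla^2f_\lambda(x)d\in\partial g_\lambda(x+d),\qquad q_\lambda(x,d)=\max_{i\in[m]}q_i(x,d).
\end{equation}

\medskip\noindent\textbf{Algorithm (NPGMO \cite{A}, with zero stopping tolerance).} Choose $x^0$ and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$, let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
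\[
F_i(x^k+\alpha d(x^k))-F_i(x^k)\le\sigma\alpha\,\theta(x^k),\qquad i\in[m],
\]
and set $x^{k+1}=x^k+\alpha_kd(x^k)$.
\medskip

Part (i) of the next lemma is in \cite{A}, and part (iii) is Svaiter's argument \cite{S} applied to the Newton subproblem.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] $\theta(x)\le-\frac\mu2\nm{d(x)}^2$.
\item[(ii)] If $\lambda\in\Delta_m$ and $v\in\partial F_\lambda(x)$, then $\nm{d(x)}\le\nm{v}/\mu$.
\item[(iii)] The maps $d$ and $N$ are H\"older continuous with exponent $1/2$ on bounded sets.
\item[(iv)] $\cP=\{x:d(x)=0\}$, and this set is compact.
\end{itemize}
\end{lemma}
\begin{proof}
Strong convexity gives
\begin{equation}\label{growth}
Q(x,d')\ge Q(x,d(x))+\tfrac\mu2\nm{d'-d(x)}^2\qquad\text{for all }d'.
\end{equation}
Taking $d'=0$ proves (i). Combining (i) with $\theta(x)\ge q_\lambda(x,d(x))\ge\dual{v,d(x)}+\frac\mu2\nm{d(x)}^2$ proves (ii). In particular, $d$ is bounded on bounded sets. For bounded $x$ and $d'$, the function $Q(x,d')$ is Lipschitz in $x$ with a uniform constant $M$. Adding \eqref{growth} for $(x,d(y))$ and for $(y,d(x))$ yields $\mu\nm{d(x)-d(y)}^2\le2M\nm{x-y}$, which proves (iii). Part (iv) follows from \eqref{kkt}, Lemma~\ref{lem:pareto} and (iii).
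\end{proof}

\subsection{The limit map}
We need the local convergence results of \cite{FGS,CJTY} in a form that is uniform in the starting point.

\begin{proposition}\label{prop:local}
There is $r_0>0$ such that the following holds for $0<r\le r_0$ and $x^0\in\cP_r$. All step sizes equal $1$, the iterates $x^k=N^k(x^0)$ stay in $\cP_1$, and they converge to a point $\Pi(x^0)\in\cP$. Moreover,
\begin{equation}\label{tail}
\nm{d(x^{k+1})}\le\tfrac12\nm{d(x^k)},\qquad \nm{x^k-\Pi(x^0)}\le2\nm{d(x^k)}\le2r^{2^k/3}.
\end{equation}
\end{proposition}
\begin{proof}
Let $L\ge2\mu$ be a Lipschitz constant of the Hessians on a ball containing $\cP_1$. Suppose that $x,N(x)\in\cP_1$, and let $\lambda$ be a multiplier at $x$. By \eqref{kkt},
\[
\nabla f_\lambda(N(x))-\nabla f_\lambda(x)-\nabla^2f_\lambda(x)d(x)\in\partial F_\lambda(N(x)),
\]
so Lemma~\ref{lem:basic}(ii) gives $\nm{d(N(x))}\le\frac{L}{2\mu}\nm{d(x)}^2$. Also $F_i(N(x))-F_i(x)\le\theta(x)+\frac L6\nm{d(x)}^3$. By Lemma~\ref{lem:basic}(i), the unit step is accepted when $L\nm{d(x)}\le3(1-\sigma)\mu$.

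By Lemma~\ref{lem:basic}(iii) and (iv), $\nm{d(x^0)}=O(\sqrt r)$. For small $r_0$ we thus have
\[
\tfrac{L}{2\mu}\nm{d(x^0)}\le r^{1/3}\le\min\{\tfrac14,1-\sigma\}.
\]
By induction, every step is a unit step, the step lengths at least halve, the iterates stay within $1/2$ of $x^0$, and $\frac{L}{2\mu}\nm{d(x^k)}\le r^{2^k/3}$. This gives \eqref{tail}. The limit is a zero of $d$, so it lies in $\cP$.
\end{proof}

\begin{definition}
We call $\Pi$ the \emph{limit map} of NPGMO. Its modulus of continuity is
\[
\omega(r,\delta)=\sup\{\nm{\Pi(x)-\Pi(y)}:\ x,y\in\cP_r,\ \nm{x-y}\le\delta\},\qquad 0<r\le r_0.
\]
\end{definition}

We decrease $r_0$ whenever necessary. Only unit steps are taken from $\cP_{r_0}$, so none of the effects below is caused by the line search.

\section{Stability analysis of NPGMO}\label{sec4}
\subsection{A universal modulus of continuity}
Each step can halve the number of digits on which two iterates agree, while it doubles the number of digits to which each has converged. Balancing these two effects gives the upper bound.

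\begin{theorem}\label{thm:upper}
For every problem satisfying Assumption~\ref{ass}, there is $r_0>0$ such that
\[
\omega(r,\delta)\le\exp\Bigl(-\tfrac14\sqrt{\log(1/r)\log(1/\delta)}\Bigr),\qquad0<\delta\le r\le r_0 .
\]
\end{theorem}
\begin{proof}
Put $a=\log(1/r)$ and $D=\log(1/\delta)\ge a$. Let $C\ge1$ be a $1/2$-H\"older constant of $N$ on $\cP_1$. If $x,y\in\cP_r$ and $\nm{x-y}\le\delta$, induction gives $\nm{N^k(x)-N^k(y)}\le C^2\delta^{2^{-k}}$. By \eqref{tail},
\[
\nm{\Pi(x)-\Pi(y)}\le C^2\exp(-D2^{-k})+4\exp(-a2^k/3).
\]
Choose $k\ge0$ with $2^k\le\sqrt{3D/a}<2^{k+1}$. The right side is then at most $(C^2+4)\exp(-\sqrt{aD/12})$. Since $1/\sqrt{12}>1/4$ and $\sqrt{aD}\ge\log(1/r_0)$, the claim follows for small $r_0$.
\end{proof}

\subsection{Sharpness of the modulus}
An example in which a single step loses a square root, such as that of \cite{S}, does not show that Theorem~\ref{thm:upper} is sharp. The loss must recur at arbitrarily many consecutive steps of one fixed problem, and it must survive in the limit.

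\begin{theorem}\label{thm:lower}
In each of the following settings there is a problem on $\R^3$, with $f_i\in C^\infty$ strongly convex and all derivatives of order at least two bounded, such that
\[
\omega(r,\delta)\ge\exp\Bigl(-52\sqrt{\log(1/r)\log(1/\delta)}\Bigr),\qquad0<\delta\le r\le r_0:
\]
\begin{itemize}
\item[(a)] $m=3$ and $g_1=g_2=g_3=0$;
\item[(b)] $m=2$ and $g_1=g_2$ is convex and Lipschitz.
\end{itemize}
\end{theorem}

Write $x=(s,t,u)$. The coordinate $s$ will converge quadratically, $t$ will carry the perturbation, and $u$ will stay constant and select the number $K$ of amplifying steps. We first prescribe the orbit and then fit the objectives to it.

Let $s_k=\exp(-2^k)$, so that $s_{k+1}=s_k^2$. For a given $K\ge1$, let
\begin{equation}\label{tk}
t_k=s_K^{11}\,s_{2K-k}\quad(0\le k\le K),\qquad t_k=s_K^{12}\quad(k\ge K).
\end{equation}
Then $t_{k+1}^2=s_K^{11}t_k$ for $k<K$, which is the repeated loss of a square root.

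\begin{lemma}\label{lem:interp}
There is an absolute constant $C$ with the following property. For each $K\ge1$ there is a real polynomial $A_K$ such that $|A_K(s)|\le C^Ks_K$ for all complex $s$ with $|s|\le2$, and $\Gamma(s,t)=tA_K(s)$ satisfies
\begin{equation}\label{jets}
\dual{\nabla\Gamma(z),v}+\tfrac12\dual{v,\nabla^2\Gamma(z)v}=0,\qquad
\nabla\Gamma(z)+\nabla^2\Gamma(z)v=(0,-2^Kt_{k+1})
\end{equation}
for $z=(s_k,t_k)$, $v=(s_{k+1}-s_k,\,t_{k+1}-t_k)$ and $0\le k\le K+4$.
\end{lemma}
\begin{proof}
Write $A=A_K$, $p_k=s_{k+1}-s_k$ and $\rho_k=t_k/t_{k+1}$. We have $\rho_k\le s_K<1/4$ for $k<K$, and $\rho_k=1$ for $k\ge K$. With $A,A',A''$ evaluated at $s_k$, the left sides in \eqref{jets} are
\[
A\,(t_{k+1}-t_k)+t_{k+1}A'p_k+\tfrac12t_kA''p_k^2,\qquad
\bigl(t_{k+1}A'+t_kA''p_k,\ A+A'p_k\bigr).
\]
Substitution shows that \eqref{jets} holds if
\begin{equation}\label{data}
A(s_k)=a_k:=\frac{2^Kt_{k+1}}{1-2\rho_k},\qquad
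A'(s_k)p_k=-2(1-\rho_k)a_k,\qquad
A''(s_k)p_k^2=\frac{2(1-\rho_k)a_k}{\rho_k}.
\end{equation}
For $k\ge K$, these conditions say that $A(s_k)=a_*:=-2^Ks_K^{12}$ and $A'(s_k)=A''(s_k)=0$. For $k<K$ we have $t_{k+1}/\rho_k=s_K^{11}$, so the three right sides in \eqref{data} are at most $4\cdot2^Ks_K^{11}$ in absolute value.

We use Hermite interpolation. For $k<K$, let $T_k$ be the polynomial of degree at most two that satisfies \eqref{data} at $s_k$, and put
\[
\ell_k(s)=\prod_{0\le j\le K+4,\ j\ne k}\Bigl(\frac{s-s_j}{s_k-s_j}\Bigr)^3 .
\]
Let $P_k$ be the second-order Taylor polynomial of $(T_k-a_*)/\ell_k$ at $s_k$. Then $A=a_*+\sum_{k<K}\ell_kP_k$ satisfies \eqref{data} at all nodes.

It remains to bound $A$ on $|s|\le2$. Note that
\[
|s_k-s_j|\ge\tfrac12\max\{s_k,s_j\}\quad(j\ne k),\qquad \prod_{j<k}s_j\ge s_k .
\]
Hence $|\ell_k(s)|\le6^{3(K+4)}s_k^{-3(K-k+5)}$. In the variable $y=(s-s_k)/s_k$, the coefficients of $T_k-a_*$ are $O(2^Ks_K^{11})$. Moreover, $1/\ell_k=\prod_j(1+b_jy)^{-3}$ with $|b_j|\le2$, so its first three Taylor coefficients are $O(K^2)$. Since $|y|\le3/s_k$, we get $|P_k(s)|=O(K^22^Ks_K^{11}s_k^{-2})$.

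Finally, put $i=K-k\ge1$. Then $s_k=s_K^{2^{-i}}$ and $(3i+17)2^{-i}\le10$, so $s_k^{-(3i+17)}\le s_K^{-10}$. Summing over $k<K$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the problems.} Choose $\phi\in C^\infty(\R)$ such that $\phi(s)=-s-\log(1-s)$ on $[-\frac12,\frac12]$, $\phi''\ge\frac13$ everywhere, and $\phi''$ is constant outside a compact set. On $[-\frac12,\frac12]$ its Newton map is $s\mapsto s^2$. Hence
\begin{equation}\label{scalar}
\phi'(s_k)+\phi''(s_k)(s_{k+1}-s_k)=0 .
\end{equation}
Let $\psi(s,t,u)=\phi(s)+\frac12(t^2+u^2)$. Take $\chi\in C^\infty(\R)$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $u_K=2^{-K}$ and
\[
h_K(s,t,u)=\chi(s)\,\chi(t)\,\chi\bigl(2^{K+2}(u-u_K)\bigr)\,t\,A_K(s).
\]
These functions have disjoint supports. By Lemma~\ref{lem:interp} and Cauchy's estimates, $\nm{h_K}_{C^j}\le C_j(2^jC)^K\exp(-2^K)$, which is summable in $K$ for every $j$. Fix $K_0\ge3$ with $\sum_{K\ge K_0}\sup\nm{\nabla^2h_K}\le1/12$. All sums below are over $K\ge K_0$.

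In setting (a), take
\[
f_1=\psi-u+\sum_Kh_K,\qquad f_2=\psi-u-\sum_Kh_K,\qquad f_3=\psi+u .
\]
In setting (b), take $g_1=g_2=g(u):=\sum_K2^{-K}|u-u_K|$. Its subdifferential at $u_K$ has the form $c_K+[-2^{-K},2^{-K}]$ with $|c_K|\le1/4$. Put $\zeta_K=-u_K-c_K$ and
\[
f_1=\psi+u+\sum_K(1-\zeta_K)h_K,\qquad f_2=\psi-u-\sum_K(1+\zeta_K)h_K .
\]
In both settings, $\nabla^2f_i\succeq\frac16I$ and the stated smoothness holds.

\emph{Step 2: two exact orbits.} Fix $K\ge K_0$, and let $x^k=(s_k,t_k,u_K)$ and $y^k=(s_k,0,u_K)$. We claim that
\begin{equation}\label{orbits}
N(x^k)=x^{k+1}\quad(0\le k\le K+4),\qquad N(y^k)=y^{k+1}\quad(k\ge0).
\end{equation}
We check \eqref{kkt}. Near each of these points, every difference $F_i-F_j$ is a linear combination of $u$ and $\Gamma=tA_K(s)$. The proposed steps leave $u$ unchanged. The quadratic model of the increment of $\Gamma$ vanishes on them: this follows from \eqref{jets} for $x^k$, and from $t=0$ for $y^k$. So all the $q_i$ are equal, and the second condition in \eqref{kkt} holds for every $\lambda$.

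Let $\xi=2^{-K}$ for $x^k$, and $\xi=0$ for $y^k$. In (a), choose $\lambda\in\Delta_3$ with $\lambda_3=(1-u_K)/2$ and $\lambda_1-\lambda_2=\xi$. In (b), choose $\lambda\in\Delta_2$ with $\lambda_1-\lambda_2=\zeta_K+\xi$. Locally,
\[
f_\lambda=\psi+\beta u+\xi\,\Gamma,\qquad
\beta=-u_K\ \text{ in (a)},\qquad\beta=\zeta_K+\xi\ \text{ in (b)}.
\]
By \eqref{scalar} and \eqref{jets}, the $s$- and $t$-components of $-\nabla f_\lambda-\nabla^2f_\lambda\,d$ vanish at the proposed step $d$. The $u$-component is $-(u_K+\beta)$. It equals $0$ in (a), and $c_K-\xi\in\partial g(u_K)$ in (b). This proves \eqref{orbits}.

\emph{Step 3: separation of the limits.} The sequence $y^k$ converges to $(0,0,u_K)$, which lies in $\cP$ because $d$ is continuous. For $k\le K$, both $x^k$ and $y^k$ are within $2s_k$ of this point. Suppose that $2s_k\le r_0$. By \eqref{tail} and \eqref{orbits},
\[
\nm{\Pi(x^k)-x^{K+4}}\le2\nm{d(x^{K+4})}\le2s_{K+4}=2s_K^{16}.
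\]
Comparing $t$-coordinates, we obtain
\begin{equation}\label{sep}
\nm{\Pi(x^k)-\Pi(y^k)}\ge s_K^{12}-2s_K^{16}\ge s_K^{13},\qquad \nm{x^k-y^k}=t_k\le s_{2K-k}.
\end{equation}

Now let $0<\delta\le r\le r_0$, and put $a=\log(1/r)$ and $D=\log(1/\delta)$. Choose $k$ with $2a\le2^k<4a$. For small $r_0$ we have $k\ge K_0$ and $2s_k\le2r^2\le r$. Let $K\ge k$ be the least integer with $2^{2K-k}\ge D$. Then $x^k,y^k\in\cP_r$ and $\nm{x^k-y^k}\le\delta$.

If $K=k$, then $2^K<4a\le4\sqrt{aD}$. If $K>k$, minimality gives $4^K<4\cdot2^kD<16aD$. In either case, \eqref{sep} yields $\omega(r,\delta)\ge\exp(-13\cdot2^K)\ge\exp(-52\sqrt{aD})$.
\end{proof}

\begin{remark}
The examples extend to larger $m$ by repeating an objective, and to larger $n$ by adding $\frac12\nm{z}^2$, in new variables $z$, to every $f_i$.
\end{remark}

\subsection{Failure of H\"older continuity for polynomials}
The preceding construction uses cutoff functions. We now show that H\"older continuity also fails for polynomials of low degree. Let $\varphi(v)=v^2/2+v^4/4$ and $g_i=0$, and define
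\begin{equation}\label{poly}
\begin{aligned}
f_1(s,t,u)&=\varphi(s+t)+\tfrac12(t+u)^2+\tfrac12u^2-u,\\
f_2(s,t,u)&=\varphi(s-t)+\tfrac12(t-u)^2+\tfrac12u^2-u,\\
f_3(s,t,u)&=\tfrac12(f_1+f_2)+2u .
\end{aligned}
\end{equation}
These polynomials are strongly convex on $\R^3$. The origin is a Pareto solution, since $\nabla f_1(0)=-\nabla f_3(0)$.

\begin{theorem}\label{thm:poly}
For the problem \eqref{poly}, every neighborhood of the origin contains pairs $x,y$ with $\delta=\nm{x-y}>0$ arbitrarily small and
\[
\nm{\Pi(x)-\Pi(y)}\ge\delta^{\,3/\log\log(1/\delta)} .
\]
In particular, $\Pi$ is not H\"older continuous with any positive exponent in any such neighborhood.
\end{theorem}

Define
\[
\nu(v)=v-\frac{\varphi'(v)}{\varphi''(v)}=\frac{2v^3}{1+3v^2},\qquad
\kappa(v)=\frac{\varphi'(v)^2}{2\varphi''(v)} .
\]
Then $\kappa'(v)=v+O(v^3)$. The quadratic model of $\varphi(\hat v)-\varphi(v)$ at $v$ equals $\frac12\varphi''(v)(\hat v-\nu(v))^2-\kappa(v)$. The next lemma shows that one step multiplies $t$ by about $1+s/u$.

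\begin{lemma}\label{lem:step}
There is an absolute constant $c_0>0$ such that the following holds. If $|s|\le c_0$, $0<u\le c_0$ and $\tau:=|t|(1+|s|/u)\le c_0u$, then $N(s,t,u)=(\hat s,\hat t,u)$, where
\[
\hat s=\nu(s)+O(\tau^2/u),\qquad \hat t=t\bigl(1+\kappa'(s)/u\bigr)+O(\tau^2/u).
\]
The implied constants are absolute.
\end{lemma}
\begin{proof}
Put $v_\pm=s\pm t$ and $b_\pm=\varphi''(v_\pm)$. Consider steps $(\hat s-s,\hat t-t,0)$, and let $X_\pm=b_\pm(\hat s\pm\hat t-\nu(v_\pm))$. The models $q_1$ (upper signs) and $q_2$ (lower signs) are
\[
\frac{X_\pm^2}{2b_\pm}-\kappa(v_\pm)\pm u(\hat t-t)+\tfrac12(\hat t^{\,2}-t^2),
\]
and $q_3=(q_1+q_2)/2$.

For $|\xi|\le1/4$, put $w_\pm=(1\pm\xi)/2$ and let $(\hat s,\hat t)$ minimize $w_+q_1+w_-q_2$. This point depends continuously on $\xi$. Its stationarity conditions are
\[
w_+X_+=-w_-X_-=-Z,\qquad Z:=\tfrac12(\hat t+\xi u).
\]
For small $c_0$, the numbers $c_\pm=1/(w_\pm b_\pm)$ lie in $[1,3]$, and so does $c=(c_++c_-)/2$. We have
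\begin{equation}\label{hats}
\hat s=\frac{\nu(v_+)+\nu(v_-)}2-\frac{c_+-c_-}{2}Z,\qquad
\hat t=\frac{\nu(v_+)-\nu(v_-)}2-cZ .
\end{equation}
Consequently, $\hat t=-\frac{c}{2+c}\xi u+O(|t|)$ and $Z=O(|\xi|u+|t|)$. With $T=t(1+\kappa'(s)/u)=O(\tau)$, we also have
\begin{equation}\label{diff}
\frac{q_1-q_2}{2u}=\hat t-T+O\Bigl(\frac{Z^2+|t|^3}{u}\Bigr).
\end{equation}

Choose first a large absolute constant $M$, and then $c_0$ small. If $\tau>0$, the right side of \eqref{diff} has opposite signs at $\xi=\pm M\tau/u$. Hence $q_1=q_2=q_3$ for some $\xi$ with $|\xi|\le M\tau/u$. If $\tau=0$, this holds for $\xi=0$. For this $\xi$ we have $Z=O(\tau)$ and $c_+-c_-=O(|\xi|+|t|)=O(\tau/u)$. The two estimates now follow from \eqref{hats} and \eqref{diff}.

Finally, set
\[
\lambda_3=\tfrac12-u-\tfrac12\xi\hat t,\qquad
\lambda_1=\tfrac12(1-\lambda_3+\xi),\qquad
\lambda_2=\tfrac12(1-\lambda_3-\xi).
\]
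For small $c_0$, we have $\lambda\in\Delta_3$ and $f_\lambda=w_+f_1+w_-f_2+2\lambda_3u$. The $u$-component of the gradient of its model is $\xi\hat t+2u-1+2\lambda_3=0$. Thus \eqref{kkt} holds, and the step is the NPGMO step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix an arbitrarily small $\bar s_0>0$. We may assume that $2\bar s_0\le\min\{c_0,r_0\}$, that $|\nu'|\le1/2$ on $[-2\bar s_0,2\bar s_0]$, and that $0<\nu(v)\le v^2$ and $v/2\le\kappa'(v)\le2v$ on $(0,\bar s_0]$. Put $\bar s_{k+1}=\nu(\bar s_k)$.

Let $u\downarrow0$, and let $K$ be the first index with $\bar s_K\le u^3$. Since $\log(1/\bar s_{k+1})=3\log(1/\bar s_k)+O(1)$, we have
\begin{equation}\label{Ksize}
K\log3\sim\log\log(1/u).
\end{equation}
For $0\le k\le K+1$, define
\[
\Lambda_k=\prod_{j<k}\bigl(1+\kappa'(\bar s_j)/u\bigr),\qquad \bar t_k=u^2\Lambda_k/\Lambda_K .
\]
The $\bar t_k$ increase, with $\bar t_K=u^2$ and $\bar t_{K+1}=u^2+O(u^4)$. Take $x=(\bar s_0,\bar t_0,u)$ and $y=(\bar s_0,0,u)$. Lemma~\ref{lem:step} with $\tau=0$ gives $\Pi(y)=(0,0,u)$.

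We claim that $N^k(x)=(s_k',t_k',u)$, where
\begin{equation}\label{track}
s_k'=\bar s_k+O(u^3),\qquad t_k'=\bar t_k\bigl(1+O(ku)\bigr),\qquad0\le k\le K+1 .
\end{equation}
Suppose that $k\le K$, $|s_k'-\bar s_k|\le u^2$ and $|t_k'/\bar t_k-1|\le1$. Then $\tau\le8\bar t_{k+1}\le16u^2$ at $N^k(x)$. Lemma~\ref{lem:step} applies, with error $O(u\bar t_{k+1})=O(u^3)$, and gives
\[
|s_{k+1}'-\bar s_{k+1}|\le\tfrac12|s_k'-\bar s_k|+O(u^3),\qquad
\frac{t_{k+1}'}{\bar t_{k+1}}=\frac{t_k'}{\bar t_k}+O(u),
\]
with absolute constants. Since $Ku\to0$, induction proves \eqref{track}.

It follows that $\nm{d(N^K(x))}=O(Ku^3)$. By \eqref{tail}, $\Pi(x)=(0,u^2,u)+O(Ku^3)$. Therefore $\nm{\Pi(x)-\Pi(y)}\sim u^2$.

It remains to estimate $\delta=\bar t_0=u^2/\Lambda_K$. From $\bar s_{j+1}\le\bar s_j^2$ we get $\prod_{j<K}\bar s_j\ge\bar s_{K-1}^2\ge u^6$. Hence
\[
(2u)^{-K}u^6\le\Lambda_K\le u^{-K},
\]
so $\log(1/\delta)\sim K\log(1/u)$. Together with \eqref{Ksize}, this gives
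\[
\nm{\Pi(x)-\Pi(y)}=\delta^{\,(2\log3+o(1))/\log\log(1/\delta)} .
\]
Since $2\log3<3$, the theorem follows.
\end{proof}

\begin{remark}
If all $f_i$ are quadratic, then $\Pi=N$ by the one-step termination theorem of \cite{CJTY}. In that case $\Pi$ is $1/2$-H\"older by Lemma~\ref{lem:basic}(iii). A convex polynomial on $\R^n$ cannot have degree three, so degree four is the smallest for which Theorem~\ref{thm:poly} can hold.
\end{remark}

\subsection{Lipschitz stability}
In both smooth counterexamples, $\nabla f_1(0)=\nabla f_2(0)$. We show that an affine dependence among the gradients is necessary for instability. It would not suffice to prove that $N$ is Lipschitz, because the constants could multiply along the iterations. We show instead that $N$ is almost nonexpansive in a slowly varying metric.

\begin{theorem}\label{thm:lip}
Suppose that $g_i=0$ for all $i\in[m]$, and that $\nabla f_1(\bar x),\dots,\nabla f_m(\bar x)$ are affinely independent at $\bar x\in\cP$. Then $\Pi$ is Lipschitz continuous in a neighborhood of $\bar x$.
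\end{theorem}
\begin{proof}
Let $J$ be the Jacobian of $F$. There are a ball $V$ centered at $\bar x$ and a constant $c>0$ such that
\begin{equation}\label{indep}
\nm{G^T\eta}\ge c\nm{\eta}\qquad\text{whenever }G\in\operatorname{conv}J(V)\text{ and }\textstyle\sum_i\eta_i=0 .
\end{equation}
Let $x^k$ and $y^k$ be two orbits, with multipliers $\lambda^k$ and $\tilde\lambda^k$. Put
\[
\begin{gathered}
w^k=x^k-y^k,\qquad \eta^k=\lambda^k-\tilde\lambda^k,\\
\epsilon_k=\nm{d(x^k)}+\nm{d(y^k)},\qquad W_k=\nm{w^k}+\nm{w^{k+1}} .
\end{gathered}
\]
If $x^0$ and $y^0$ are close enough to $\bar x$, then \eqref{tail} shows that both orbits stay in $V$, that $\epsilon_{k+1}\le\epsilon_k/2$, and that $\epsilon_0$ is as small as we wish. All implied constants below are independent of $k$, $x^0$ and $y^0$.

With $E_i(x,z)=\nabla^2f_i(x+z)-\nabla^2f_i(x)$, the Taylor remainders are
\begin{align*}
S_i(x,d)&=\nabla f_i(x+d)-\nabla f_i(x)-\nabla^2f_i(x)d=\int_0^1E_i(x,\tau d)\,d\;\mathrm d\tau,\\
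R_i(x,d)&=f_i(x+d)-f_i(x)-q_i(x,d)=\int_0^1(1-\tau)\dual{d,E_i(x,\tau d)d}\,\mathrm d\tau .
\end{align*}
At $(x^k,d(x^k))$ and $(y^k,d(y^k))$ we have $S_i=O(\epsilon_k^2)$. Since the Hessians are Lipschitz and $\nm{d(x^k)-d(y^k)}\le W_k$, the values of $S_i$ at these two pairs differ by $O(\epsilon_kW_k)$. The same is true for $R_i$. Define
\[
G_k=\int_0^1J(y^k+\tau w^k)\,\mathrm d\tau,\qquad
H_k=\int_0^1\nabla^2f_{\tilde\lambda^k+\tau\eta^k}(y^{k+1}+\tau w^{k+1})\,\mathrm d\tau .
\]
Then $F(x^k)-F(y^k)=G_kw^k$ and $G_{k+1}-G_k=O(\epsilon_k)$. The matrices $H_k$ are uniformly bounded and satisfy $H_k\succeq\mu I$.

The first condition in \eqref{kkt} says that $\nabla f_{\lambda^k}(x^{k+1})=S_{\lambda^k}(x^k,d(x^k))$, and similarly for $y^k$. Subtracting gives
\[
G_{k+1}^T\eta^k+H_kw^{k+1}=O\bigl(\epsilon_kW_k+\epsilon_k^2\nm{\eta^k}\bigr).
\]
By \eqref{indep}, it follows that
\begin{equation}\label{stat}
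\nm{\eta^k}=O(W_k),\qquad G_{k+1}^T\eta^k=-H_kw^{k+1}+O(\epsilon_kW_k).
\end{equation}
The second condition in \eqref{kkt} says that each multiplier maximizes its pairing with $q=(q_1,\dots,q_m)$ over $\Delta_m$. Using this and \eqref{stat}, we obtain
\begin{align*}
0&\le\dual{\eta^k,\,q(x^k,d(x^k))-q(y^k,d(y^k))}\\
&=\dual{\eta^k,\,G_{k+1}w^{k+1}-G_kw^k}+O(\epsilon_kW_k^2)\\
&=-\dual{H_kw^{k+1},\,w^{k+1}-w^k}+O(\epsilon_kW_k^2)\\
&\le\tfrac12\nm{w^k}_{H_k}^2-\tfrac12\nm{w^{k+1}}_{H_k}^2+O(\epsilon_kW_k^2).
\end{align*}
Since $\epsilon_k$ is small, this implies
\begin{equation}\label{nonexp}
\nm{w^{k+1}}_{H_k}^2\le\bigl(1+O(\epsilon_k)\bigr)\nm{w^k}_{H_k}^2 .
\end{equation}

To compare consecutive metrics, note that $\nabla f_{\lambda^k}(x^{k+1})=O(\epsilon_k^2)$ and
\[
\nabla f_{\lambda^{k+1}}(x^{k+1})=-\nabla^2f_{\lambda^{k+1}}(x^{k+1})d(x^{k+1})=O(\epsilon_k).
\]
By \eqref{indep}, $\lambda^{k+1}-\lambda^k=O(\epsilon_k)$, and likewise for $\tilde\lambda^k$. Thus $H_{k+1}-H_k=O(\epsilon_k)$. Together with \eqref{nonexp}, this gives
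\[
\nm{w^{k+1}}_{H_{k+1}}^2\le\bigl(1+O(\epsilon_k)\bigr)\nm{w^k}_{H_k}^2 .
\]
Since $\sum_k\epsilon_k\le2\epsilon_0$, we conclude that $\nm{w^k}=O(\nm{w^0})$ uniformly in $k$. Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:two}
Suppose that $g_i=0$ for all $i\in[m]$. If the gradients are affinely independent at every point of $\cP$, or if $m=2$, then $\Pi$ is Lipschitz continuous on $\cP_r$ for all small $r$.
\end{corollary}
\begin{proof}
The first case follows from Theorem~\ref{thm:lip} and the compactness of $\cP$. If $m=2$ and affine independence fails at $\bar x\in\cP$, then $\nabla f_1(\bar x)=\nabla f_2(\bar x)$. Both gradients vanish by Lemma~\ref{lem:pareto}. Thus $\bar x$ is the unique minimizer of both objectives, so $\cP=\{\bar x\}$ and $\Pi$ is constant.
\end{proof}

\begin{remark}
At a Pareto solution, affine independence of the gradients is equivalent to $\operatorname{rank}J=m-1$. This is the condition used by Hamada et al.\ \cite{HHIKT} to show that the Pareto set is diffeomorphic to a simplex. Their Theorem~4.1 shows that, when $n\ge m$ and $n-2m+4>0$, it holds on all of $\cP$ after almost every linear perturbation of $F$. Theorem~\ref{thm:lower} shows that the second case of Corollary~\ref{cor:two} fails for $m=3$, and also for $m=2$ once a regularizer is present.
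\end{remark}

\section{Conclusions}\label{sec5}
Near the Pareto set, the solution returned by NPGMO depends continuously on the starting point, with worst-case modulus $\exp\bigl(-\Theta(\sqrt{\log(1/r)\log(1/\delta)})\bigr)$. Strong convexity, $C^\infty$ smoothness and quadratic convergence together do not give H\"older stability. Two smooth objectives always give Lipschitz stability, whereas a third objective or a common regularizer already allows the worst case. We have not optimized the constants $1/4$ and $52$. The exact worst-case modulus for polynomial objectives, which lies between the bounds of Theorems~\ref{thm:poly} and~\ref{thm:upper}, remains open.

\end{document}
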